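# BREAK-EVEN OBSERVATIONS FOR DIRICHLET BANDITS

Claude

*Autonomous unpublished manuscript*

An experimenter divides $n$ observations sequentially between a known arm and an arm whose distribution is a Dirichlet process with mean $F$ and weight $M$. Clayton and Berry bounded the break-even observation of this bandit by the break-even value of a degenerate Dirichlet bandit with horizon $n$. We show that this horizon can be reduced to $2(M+n)/(M+2)$. The reduction is asymptotically best possible and has a version for every regular discount sequence. If $F$ is also replaced by the distribution of the sample mean, the same formula gives the excess of the break-even observation over the prior mean to within absolute constant factors, for all $n$, $M$ and $F$.

**1. Introduction.** In the bandit of Clayton and Berry (1985), one of two arms is observed at each of $n$ stages, and the expected total is to be maximized. Arm 2 always pays $\lambda$. Arm 1 pays $X_1,X_2,\ldots$, a sample from a Dirichlet process (Ferguson, 1973) with parameter $\alpha=MF$. Here $M>0$, and $F$ is a distribution with finite mean $\mu$.

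Arm 1 is optimal initially exactly when $\lambda$ is at most a *break-even value* $\Lambda_n(\alpha)$, which is nondecreasing in $n$. Clayton and Berry (Corollary 2.1 and Theorem 3.1) showed that, for $n\ge2$, $\Lambda_{n-1}(\alpha+\delta_x)$ is nondecreasing in $x$ and equals $\Lambda_n(\alpha)$ at exactly one point, the *break-even observation* $b_n(\alpha)$. Any upper bound for $b_n(\alpha)$ therefore gives a stay-with-a-winner rule: if arm 1 is optimal and its outcome reaches the bound, then arm 1 remains optimal.

For a distribution $G$ with mean $\mu$ and a real number $r\ge1$, let $\Lambda_r(0\cdot G)$ be the unique root of

$$x=\mu+(r-1)E[(X-x)^+\mid G].\tag{1.1}$$

This is an expectile of $G$ (Newey and Powell, 1987). It increases strictly with $r$ unless $G$ is degenerate. For integer $r$ it is the break-even value of an arm of weight zero, which is known completely after one observation. The best earlier bounds that we know are

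$$\Lambda_n(\alpha)\le b_n(\alpha)\le\Lambda_n(0\cdot F).\tag{1.2}$$

The upper bound is the main result of Clayton and Berry (Theorem 4.1). They conjectured the lower bound, and Yu (2011, Proposition 1) proved it. Chattopadhyay (1994) established the existence of break-even observations with discounting and two unknown arms.

The upper bound in (1.2) ignores $M$, and the two sides can be far apart. Put

$$m=\frac{2(M+n)}{M+2},$$

so that $2\le m\le n$. In Section 3 we prove that

$$b_n(\alpha)\le\Lambda_m(0\cdot F).\tag{1.3}$$

This is strictly better than (1.2) for every $n\ge3$, every $M>0$ and every nondegenerate $F$. We obtain it from a theorem for regular discount sequences, and we show that $m$ is asymptotically the smallest horizon that works for all $F$.

In Section 4 we find the order of magnitude of the break-even observation for each individual $F$. If $G$ is the distribution of $(X_1+\cdots+X_{n-1})/(n-1)$, then

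$$\tfrac1{24}\,[\Lambda_m(0\cdot G)-\mu]\le b_n(\alpha)-\mu\le212\,[\Lambda_m(0\cdot G)-\mu].\tag{1.4}$$

Only a finite mean is assumed, and $\Lambda_m(0\cdot G)$ involves no dynamic programming. Along the way we also improve the lower bound in (1.2). Section 2 collects the tools.

**2. Properties of Pólya sequences.** Write $\alpha_k=\alpha+\sum_1^k\delta_{X_j}$, let $\mu_k$ be the mean of $\alpha_k/(M+k)$, and let $\bar X_k$ be the average of $X_1,\ldots,X_k$. Given the past, $X_{k+1}$ has distribution $\alpha_k/(M+k)$. Such a sequence is a *Pólya sequence* with parameter $\alpha$ (Blackwell and MacQueen, 1973).

The bandit is a stopping problem (Clayton and Berry, 1985, Sections 1 and 2). Its value in excess of $n\lambda$ is

$$V_n(\alpha,\lambda)=\max_{0\le\tau\le n}E\sum_{j\le\tau}(X_j-\lambda),$$

which vanishes exactly when $\lambda\ge\Lambda_n(\alpha)$. An optimal stopping time is

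$$\tau=n\wedge\min\{k<n:\Lambda_{n-k}(\alpha_k)<\lambda\}.\tag{2.1}$$

Side information that leaves the conditional distribution of each next observation unchanged does not alter the backward induction. Rules that use such information therefore earn at most $V_n$.

Since $\mu_k$ is a martingale, every stopping time $\tau\le n$ satisfies

$$E\sum_{j\le\tau}(X_j-\lambda)=E[\tau(\mu_\tau-\lambda)]=E[\tau(\mu_{n-1}-\lambda)]\le nE(\mu_n-\lambda)^+.\tag{2.2}$$

Taking $k$ observations, and then all the rest if $\mu_k>\lambda$, shows that

$$V_n(\alpha,\lambda)\ge k(\mu-\lambda)+(n-k)E(\mu_k-\lambda)^+.\tag{2.3}$$

We use two standard constructions.

*Tables.* The sequence can be generated by the Chinese restaurant process (Aldous, 1985). When $k$ indices are seated, the next joins a given table of size $s$ with probability $s/(M+k)$ and opens a new table with probability $M/(M+k)$. The resulting partition is exchangeable. Given the partition, the tables receive independent values from $F$, and $X_j$ is the value of the table of $j$. We write $i\sim j$ when $i$ and $j$ share a table.

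*Colors.* Let $\nu$ be a finite measure with finite first moment, and let $\alpha+\nu$ have total mass $t$. A Dirichlet process with parameter $\alpha+\nu$ is a mixture, with an independent beta weight, of independent processes with parameters $\alpha$ and $\nu$. Call an observation white if it comes from the first component and red otherwise. Each observation is white with probability $M/t$. The successive white observations form a Pólya sequence with parameter $\alpha$, independent of the colors and of the red observations.

Both the seating and the colors of past observations are side information of the kind just described.

Write $U\le_{cx}U'$ if $E\phi(U)\le E\phi(U')$ for all convex $\phi$. The following is contained in Corollaries 1 and 2 of Yu (2011).

LEMMA 2.1. *$\Lambda_n(MF)$ is nonincreasing in $M>0$, and $\Lambda_n(MF)\le\Lambda_n(MF')$ whenever $F\le_{cx}F'$.*

LEMMA 2.2. *Suppose $\mu=0$. Let $X'_1,X'_2,\ldots$ be a Pólya sequence with parameter $\alpha+\nu$, of total mass $t$, and let $\mu'=EX'_1$. Then*

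$$\bar X_{j+1}\le_{cx}\bar X_j\qquad\text{and}\qquad (M/t)\bar X_j\le_{cx}\bar X'_j-\mu'.$$

PROOF. By exchangeability $E(\bar X_j\mid\bar X_{j+1})=\bar X_{j+1}$. Next, let $X_1,X_2,\ldots$ be the white observations. Then $j\bar X'_j=X_1+\cdots+X_K+T$, where $(K,T)$ is independent of the $X_i$, $K\le j$, $EK=jM/t$ and $ET=j\mu'$. Hence $E(\bar X'_j-\mu'\mid\bar X_j)=(M/t)\bar X_j$. Jensen's inequality gives both assertions. □

LEMMA 2.3. *The stopping time (2.1) satisfies $E[\tau(\lambda-\mu_{n-1})^+]\le E\tau\,E(\lambda-\mu_{n-1})^+$.*

PROOF. Generate $X_{k+1}$ by applying the quantile function of $\alpha_k/(M+k)$ to an independent uniform variable. By induction each $X_j$ is a nondecreasing function of the uniforms. So is $\tau$, because $\Lambda_{n-k}(\alpha_k)$ is nondecreasing in each observation. On the other hand $(\lambda-\mu_{n-1})^+$ is nonincreasing. The result follows since independent variables are associated (Esary, Proschan and Walkup, 1967). □

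**3. A shorter horizon for the stay-with-a-winner rule.** In this section we allow a nonnegative summable discount sequence $A=(a_1,a_2,\ldots)$ with $a_1,a_2>0$. Put $\gamma_j=\sum_{i\ge j}a_i$ and $A'=(a_2,a_3,\ldots)$. We assume that $A$ is *regular*, which means that $a_j/\gamma_j$ is nondecreasing as long as $\gamma_j>0$. The bandit is then still a stopping problem (Berry and Fristedt, 1979, 1985). Its break-even value $\Lambda(\alpha;A)$ is the smallest $\lambda$ at which

$$V(\alpha,\lambda;A)=\sup_{0\le\tau\le\infty}E\sum_{j\le\tau}a_j(X_j-\lambda)$$

vanishes. The remark on side information carries over by truncation.

Let $h_j=\gamma_j/a_j$ if $\gamma_j>0$, and let $h_j=0$ otherwise. This sequence is nonincreasing. Define

$$m_k=1+h_k-h_{k+1}+\frac{2(h_{k+1}-1)}{M+k+1},\qquad m(A)=\sup\{m_k:\gamma_{k+1}>0\}.$$

Note that $1\le m(A)\le h_1$.

THEOREM 3.1. *If $x\ge\Lambda_{m(A)}(0\cdot F)$, then for every $\lambda$,*

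$$V(\alpha+\delta_x,\lambda;A')/\gamma_2\ge V(\alpha,\lambda;A)/\gamma_1.\tag{3.1}$$

*In particular, $\Lambda(\alpha+\delta_x;A')\ge\Lambda(\alpha;A)$.*

PROOF. We convert a rule for $\alpha$ into a rule for $\alpha+\delta_x$ by deleting one observation and giving the rest of its table the value $x$. We then average over the deleted position.

Construct the Pólya sequence from tables, with one additional exchangeable index called $\infty$. Below, $i$ ranges over $\{1,2,\ldots,\infty\}$, while $j$ and $k$ are finite. Fix a stopping time $\tau$ of $X_1,X_2,\ldots$.

For fixed $i$ and for $j\ne i$, let $X_j^{(i)}=x$ if $j\sim i$, and let $X_j^{(i)}=X_j$ otherwise. By exchangeability we may seat $i$ first. It follows that $(X_j^{(i)})_{j\ne i}$ is a Pólya sequence with parameter $\alpha+\delta_x$. Its conditional distributions are unchanged if one also knows $X_i$, the past values $X_j$, and the seating of $i$ and the past indices. With this side information one can follow the rule that takes $X_j^{(i)}$ exactly when $j\le\tau$. Under $A'$ the discount attached to index $j$ is

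$$c_{ij}=a_{j+1}\ \ (j<i),\qquad c_{ii}=0,\qquad c_{ij}=a_j\ \ (j>i).$$

Consequently

$$V(\alpha+\delta_x,\lambda;A')\ge E\sum_{j\le\tau}c_{ij}\,[X_j-\lambda+(x-X_j)1_{\{i\sim j\}}].\tag{3.2}$$

Let $w_i=h_i-h_{i+1}$ for finite $i$, and let $w_\infty=\lim h_j$. These weights are nonnegative, and $\sum_{i\ge k}w_i=h_k$. For $j\ge k$,

$$\sum_{i\ge k}w_ic_{ij}=(h_k-h_j)a_j+h_{j+1}a_{j+1}=(h_k-1)a_j.\tag{3.3}$$

Multiply (3.2) by $w_i$ and sum. By (3.3) the series converge absolutely, and

$$h_1V(\alpha+\delta_x,\lambda;A')\ge(h_1-1)E\sum_{j\le\tau}a_j(X_j-\lambda)+T,\tag{3.4}$$

where

$$T=E\sum_i\sum_{j\le\tau}w_ic_{ij}(x-X_j)1_{\{i\sim j\}}.$$

Since $(h_1-1)/h_1=\gamma_2/\gamma_1$, it remains to show that $T\ge0$.

Group the terms of $T$ by tables. Let $H_k$ be the event that $k$ opens a table and $\tau\ge k$. On $H_k$ the coefficient of $x-X_k$ contributed by this table lies between

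$$B_k=\sum_{i>k}w_ic_{ik}1_{\{i\sim k\}}\qquad\text{and}\qquad C_k=\sum_{i,j\ge k}w_ic_{ij}1_{\{i\sim j\sim k\}}.$$

Given $H_k$, the value $X_k$ has distribution $F$ and is independent of the partition. One specified later index joins $k$ with conditional probability $1/(M+k)$. Two specified later indices both do so with conditional probability $2/[(M+k)(M+k+1)]$. Thus $E(B_k\mid H_k)=\gamma_{k+1}/(M+k)$. Separating the terms with $j=k$, with $i=k$, and with $i,j>k$, and using (3.3), we also get

$$E(C_k\mid H_k)=\frac{\gamma_{k+1}}{M+k}\left[1+w_k+\frac{2(h_{k+1}-1)}{M+k+1}\right]=\frac{\gamma_{k+1}m_k}{M+k}.$$

Therefore, with $X$ distributed as $F$,

$$T\ge\sum_k\Pr(H_k)\frac{\gamma_{k+1}}{M+k}\,[E(x-X)^+-m_kE(X-x)^+].$$

By (1.1) the hypothesis on $x$ is equivalent to $E(x-X)^+\ge m(A)E(X-x)^+$. So $T\ge0$, and (3.1) follows. For the last assertion take $\lambda=\Lambda(\alpha+\delta_x;A')$. □

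COROLLARY 3.1. *For all $\alpha=MF$ and $n\ge2$, $b_n(\alpha)\le\Lambda_m(0\cdot F)$, where $m=2(M+n)/(M+2)$.*

PROOF. For $n$ undiscounted stages, $h_k=n-k+1$ and $m_k=2(M+n)/(M+k+1)$ for $k<n$. Hence $m(A)=m$. □

EXAMPLE 3.1. If $a_j=\theta^{j-1}$ with $0<\theta<1$, then $\Lambda(\alpha;A)$ is the index of Gittins (1979), and

$$m(A)=1+\frac{2\theta}{(1-\theta)(M+2)}.$$

Among any number of independent arms, a Dirichlet arm with the largest index still has the largest index after yielding at least $\Lambda_{m(A)}(0\cdot F)$. □

We next show that there is little room to reduce $m$. Let $m^*=m^*(n,M)$ be the infimum of those $r\ge1$ for which $b_n(MF)\le\Lambda_r(0\cdot F)$ for all $F$.

PROPOSITION 3.1. *For all $n\ge2$ and $M>0$,*

$$m/2<(M+n)/(M+1)\le m^*\le m.$$

*Moreover, $m^*/m\to1$ if $M\to\infty$ and $\log n=o(M)$.*

PROOF. Let $F_p=(1-p)\delta_0+p\delta_{1/p}$ and $\lambda_0=(M+n)/(M+1)$. By (1.1), $\Lambda_r(0\cdot F_p)\le r$, so $m^*\ge b_n(MF_p)$ for every $p$. The rule that takes one observation and continues to the end if it equals $1/p$ gives

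$$\Lambda_n(MF_p)\ge\lambda_0/[1+(n-1)p].\tag{3.5}$$

Letting $p\to0$ and using (1.2), we obtain $m^*\ge\lambda_0$. With Corollary 3.1 this proves the first assertion.

Now fix $0<\varepsilon<1$ and put $x=(1-\varepsilon)m$. Represent the Pólya sequence with parameter $MF_p+\delta_x$ as $X_2,\ldots,X_n$, where the table of index 1 has value $x$. Let $s_k$ be the size of this table when $k$ indices are seated. Index $k+1$ opens a new table with probability $M/(M+k)$. That table has a nonnegative value with mean 1, and its expected final size is $(M+n)/(M+k+1)$. Credit each new table with its entire final payoff when it opens. For every stopping time $2\le\tau\le n$ this gives

$$E\sum_{j=2}^\tau(X_j-\lambda_0)\le E\sum_{k=1}^{\tau-1}g_k,\tag{3.6}$$

where

$$g_k=\frac{xs_k}{M+k}+\frac{M(M+n)}{(M+k)(M+k+1)}-\lambda_0=\frac1{M+k}\left[xs_k-k\lambda_0\,\frac{2M+k+1}{M+k+1}\right].$$

We have $g_1=-\varepsilon m/(M+1)$ and $g_k\le m$. Since $x\le2(1-\varepsilon)\lambda_0$ and $s_k\le k$, a positive $g_k$ requires both $s_k>k/2$ and $k+1>2\varepsilon M$. The latter implies $k>\varepsilon M$.

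For an integer $d\ge1$, seating index $k+1$ multiplies the expectation of $s_k(s_k+1)\cdots(s_k+d-1)$ by $1+d/(M+k)\le[1+1/(M+k)]^d$. Hence $Es_k^d\le d!\,[(M+k)/(M+1)]^d$. Take $d=\lfloor\varepsilon M/8\rfloor$, with $M$ large. For $k>\varepsilon M$, Markov's inequality gives

$$\Pr(s_k>k/2)\le[4d/(\varepsilon M)]^d\le2^{-d}.$$

So (3.6) is at most $m[n2^{-d}-\varepsilon/(M+1)]$. This does not depend on $p$ or $\tau$, and it is eventually negative when $\log n=o(M)$. For such $M$ and $n$ we have $\sup_p\Lambda_{n-1}(MF_p+\delta_x)<\lambda_0$. By (3.5), $b_n(MF_p)>x$ for small $p$, and so $m^*\ge(1-\varepsilon)m$. □

**4. The order of magnitude of the break-even observation $b_n(\alpha)$.** We return to $n\ge2$ undiscounted stages and prove (1.4). Two propositions bound $b_n-\Lambda_n$ from below and above, and a third estimates $\Lambda_n$.

By translation we assume in these propositions that $\mu=0$. We also take $F$ nondegenerate, since otherwise every term of (1.4) is zero. Write

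$$q=n-1,\quad N=M+n,\quad\lambda=\Lambda_n(\alpha),\quad b=b_n(\alpha),\quad\eta=\Lambda_m(0\cdot G),$$

where $G$ is the distribution of $\bar X_q$. Then $\lambda\ge0$ and $\eta>0$. From (1.1) and $m\ge2$,

$$E(\bar X_q-\eta)^+=\frac{\eta}{m-1}\le E\bar X_q^+\le2\eta.\tag{4.1}$$

The first proposition strengthens Yu's inequality $b\ge\lambda$.

PROPOSITION 4.1. $\displaystyle b-\lambda\ge\frac{M}{24N}\,E\bar X_q^+$.

PROOF. We omit $\lambda$ from $V$. Let $\beta$ have total mass $t$, and put $\beta'=\beta+\delta_b$. If arm 1 is optimal for $\beta'$ with $h\ge1$ stages left, then

$$tV_{h+1}(\beta)\ge\int[x-\lambda+V_h(\beta+\delta_x)]\,\beta(dx),$$

$$(t+1)V_h(\beta')=\int[x-\lambda+V_{h-1}(\beta'+\delta_x)]\,\beta'(dx).$$

Add $b-\lambda+V_h(\beta')$ to both sides of the first relation and subtract the second. This gives

$$t[V_{h+1}(\beta)-V_h(\beta')]+b-\lambda\ge\int[V_h(\beta+\delta_x)-V_{h-1}(\beta'+\delta_x)]\,\beta'(dx).\tag{4.2}$$

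Let $X'_1,\ldots,X'_q$ be a Pólya sequence with parameter $\alpha+\delta_b$ and posterior means $\mu'_k$. Let $E_k$ denote expectation given its first $k$ terms, and let $\sigma$ be its optimal stopping time (2.1) for horizon $q$. Since $\Lambda_q(\alpha+\delta_b)=\lambda$, we have $\sigma\ge1$. Put $Y=\mu'_\sigma-\lambda$. By (2.2), $E(\sigma Y)=0$. Define

$$\beta_k=\alpha+\sum_1^k\delta_{X'_j},\qquad D_k=(M+k)[V_{n-k}(\beta_k)-V_{q-k}(\beta_k+\delta_b)].$$

Then $D_0=0$, and (4.2) says that $E_kD_{k+1}\le D_k+b-\lambda$ on $\{\sigma>k\}$. Hence $ED_\sigma\le(b-\lambda)E\sigma$.

If $\sigma<q$, then $D_\sigma\ge0$ and $Y<0$. If $\sigma=q$, then $D_\sigma=[NY-(b-\lambda)]^+$. It follows first that $b\ge\lambda$, and then that in both cases $D_\sigma\ge(\sigma/q)[NY^+-(b-\lambda)]$. Taking expectations and rearranging,

$$(b-\lambda)E\sigma\ge\frac NnE(\sigma Y^+)=\frac N{2n}E(\sigma|Y|).\tag{4.3}$$

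We now bound $E_k|Y|$ on $\{\sigma>k\}$. Put

$$h=q-k,\qquad j=\max(1,\lfloor h/2\rfloor),\qquad y=\mu'_k-\lambda=E_kY,\qquad\xi=\mu'_{k+j}-\mu'_k.$$

If $h\ge2$, then the optimality of $\sigma$, together with (2.2) and (2.3), gives

$$hE_kY^+\ge E_k[(\sigma-k)Y]\ge jy+(h-j)E_k(y+\xi)^+\ge\tfrac h2\,[y+E_k(y+\xi)^+].$$

Thus $E_k|Y|=2E_kY^+-y\ge E_k(y+\xi)^+$. This conclusion also holds for $h=1$, when $Y=y+\xi$. Since also $E_k|Y|\ge|y|$, we obtain $2E_k|Y|\ge E_k\xi^+$.

The current parameter has total mass $t=M+1+k$, and $\xi$ is $j/(t+j)$ times the centered average of the next $j$ observations. We have $t+j\le N$ and $h/3\le j\le q$. So Lemma 2.2 yields

$$E_k|Y|\ge\frac{jM}{2t(t+j)}E\bar X_j^+\ge\frac{(q-k)M}{6N^2}E\bar X_q^+.$$

Sum over $0\le k<\sigma$ and use $\sum_{k<\sigma}(q-k)\ge n\sigma/2$. The result is

$$E(\sigma|Y|)\ge\frac{Mn}{12N^2}\,E\sigma\,E\bar X_q^+,$$

and (4.3) completes the proof. □

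PROPOSITION 4.2. $\displaystyle b-\lambda\le\frac Nq\,E(\lambda-\mu_q)^+$.

PROOF. Color the Pólya sequence with parameter $\alpha+\delta_b$, so that the red observations equal $b$. Let $X_1,X_2,\ldots$ be the white observations, and let $\tau$ be their stopping time (2.1) for horizon $n$. Put $Y=\mu_q-\lambda$. Then $\tau\ge1$ and $E(\tau Y)=0$.

Consider the rule that stops as soon as it has taken $\tau$ white observations or $q$ observations in all. Its expected excess over $\lambda$ is at most $V_q(\alpha+\delta_b,\lambda)=0$.

Let $K$ be the number of white observations among the first $q$. It is independent of the $X_j$, and $E(1-K/n)=N/[n(M+1)]$. By (2.2) and the inequality $(\tau-K)^+\le\tau(1-K/n)$, the white observations contribute

$$E[(\tau\wedge K)Y]=-E[(\tau-K)^+Y]\ge-\frac{N}{n(M+1)}E(\tau Y^+).$$

The rule takes at least $\tau\wedge q\ge q\tau/n$ observations, and the colors are independent of $\tau$. Since $b\ge\lambda$, the red observations contribute at least $(b-\lambda)qE\tau/[n(M+1)]$. Hence

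$$(b-\lambda)\,qE\tau\le NE(\tau Y^+)=NE[\tau(\lambda-\mu_q)^+].$$

Now apply Lemma 2.3. □

The upper bound in the next proposition follows a rule that is optimal for one value of arm 2 and evaluates it at a smaller value. This device is in the spirit of the prevailing charges of Weber (1992).

PROPOSITION 4.3. $\displaystyle\frac n{5N}\,\eta\le\lambda\le\frac{208q}{M+4q}\,\eta$.

PROOF. Let $k=\lfloor n/m\rfloor$ and $\rho=k/(M+k)$. Then $1\le k\le q$, $(n-k)/k\ge m-1$ and $\mu_k=\rho\bar X_k$. Since $V_n(\alpha,\lambda)=0$, (2.3) and Lemma 2.2 give $\lambda\ge(m-1)E(\rho\bar X_q-\lambda)^+$. By (1.1), $\lambda\ge\rho\eta$. Also $k\ge n/(2m)\ge nM/(4N)$, so $\rho\ge n/(4N+n)\ge n/(5N)$. This proves the lower bound.

For the upper bound consider the bandit with parameter $\alpha'=(M/2)F$ and horizon $2q$. Denote its posterior parameters and means by $\alpha'_k$ and $\mu'_k$. Its final posterior mean is $4q/(M+4q)$ times its sample mean. Lemma 2.2, applied to $\alpha=\alpha'+\alpha'$, therefore shows that

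$$\mu'_{2q}\le_{cx}s\bar X_q,\qquad\text{where } s=8q/(M+4q).\tag{4.4}$$

Let $R=\min(q,\lfloor M/2\rfloor+1)$. We have $m-1=(M+2q)/(M+2)\ge1$ and $\lfloor M/2\rfloor+1\ge(M+2)/4$, so $R(m-1)\ge q/2$.

For $0\le k<R$ the mass $t=M/2+k$ of $\alpha'_k$ is at most $M$, and $2q-k\ge n$. By Jensen's inequality, $\alpha'_k/t$ dominates in convex order the distribution of $\mu'_k+MX/(2t)$, where $X$ has distribution $F$. The two parts of Lemma 2.1 give

$$\Lambda_{2q-k}(\alpha'_k)\ge\mu'_k+\frac M{2t}\Lambda_{2q-k}(tF)\ge\mu'_k+\frac\lambda2,\qquad k<R.\tag{4.5}$$

By Doob's inequality, (4.4) and (4.1),

$$\Pr\Big(\min_{k<R}\mu'_k<-4s\eta\Big)\le\frac{E(-\mu'_{2q})^+}{4s\eta}=\frac{E(\mu'_{2q})^+}{4s\eta}\le\frac12.$$

Put $z=\lambda/2-4s\eta$, and let $\tau$ be the optimal stopping time (2.1) of this bandit when arm 2 pays $z$. By (4.5), $E\tau\ge R/2$. The expected excess of this rule over $z$ is nonnegative, so its expected excess over $s\eta$ is at least $(z-s\eta)E\tau$. From (2.2), (4.4) and (4.1),

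$$(z-s\eta)E\tau\le2qE(\mu'_{2q}-s\eta)^+\le\frac{2qs\eta}{m-1}\le4Rs\eta.$$

Hence $z\le9s\eta$, that is, $\lambda\le26s\eta$. □

THEOREM 4.1. *Let $n\ge2$ and $M>0$, and let $F$ have finite mean $\mu$. Let $m=2(M+n)/(M+2)$, and let $G$ be the distribution of $\bar X_{n-1}$. Then*

$$\tfrac1{24}\,[\Lambda_m(0\cdot G)-\mu]\le b_n(MF)-\mu\le212\,[\Lambda_m(0\cdot G)-\mu].$$

PROOF. Take $\mu=0$ and put $u=n/N$. Then $1/(m-1)\ge M/(M+2n)=(1-u)/(1+u)$. Propositions 4.1 and 4.3 and (4.1) give

$$\frac b\eta\ge\frac u5+\frac{(1-u)^2}{24(1+u)}\ge\frac u5+\frac{1-3u}{24}\ge\frac1{24}.$$

In the other direction, $E(\lambda-\mu_q)^+\le\lambda+E\mu_q^+\le\lambda+2q\eta/(M+q)$. Propositions 4.2 and 4.3 then give

$$b\le\frac{M+2q+1}{q}\,\lambda+\frac{2N}{M+q}\,\eta\le208\eta+4\eta.\qquad\square$$

REMARK. By Theorem 4.1 and Proposition 4.3, $b_n(\alpha)-\mu$ is within absolute constant factors of $(1+M/n)[\Lambda_n(\alpha)-\mu]$. So, for nondegenerate $F$, the lower bound in (1.2) has the correct order exactly when $M/n$ is bounded. We have not tried to optimize the constants $1/24$ and $212$.

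EXAMPLE 4.1. Suppose $F$ has finite variance $v$. Then $\bar X_q$ has variance $v(M+q)/[q(M+1)]$. Using $(y-c)^+\le y^2/(4c)$ for $c>0$ in (1.1), we find

$$\Lambda_m(0\cdot G)-\mu\le\frac12\left[\frac{(m-1)(M+q)v}{q(M+1)}\right]^{1/2}.$$

If $M\ge n\to\infty$, then $m\le4$ and $b_n(MF)=\mu+O(n^{-1/2})$. In the same limit the upper bound in (1.2) tends to the upper end of the support of $F$. □

Table 4.1 illustrates Corollary 3.1 at short horizons. Here $F$ is uniform on $[0,1]$, so that $\Lambda_m(0\cdot F)=\sqrt m/(1+\sqrt m)$. The values of $b_n$ are those computed by Clayton and Berry (1985). Their bound, for every $M$, is the entry in the first row.

TABLE 4.1
*The break-even observation and the bound (1.3) for uniform $F$*

| $M$ | $b_3$ | bound, $n=3$ | $b_4$ | bound, $n=4$ |
|---|---|---|---|---|
| 0 | 0.634 | 0.634 | 0.667 | 0.667 |
| 0.5 | 0.619 | 0.626 | 0.644 | 0.655 |
| 1 | 0.610 | 0.620 | 0.630 | 0.646 |
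| 5 | 0.584 | 0.602 | 0.589 | 0.616 |
| 10 | 0.576 | 0.595 | 0.574 | 0.604 |
| 100 | 0.565 | 0.587 | 0.554 | 0.588 |

**REFERENCES**

ALDOUS, D. J. (1985). Exchangeability and related topics. *Lecture Notes in Math.* **1117** 1–198. Springer, Berlin.

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, New York.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

CHATTOPADHYAY, M. K. (1994). Two-armed Dirichlet bandits with discounting. *Ann. Statist.* **22** 1212–1221.

CLAYTON, M. K. and BERRY, D. A. (1985). Bayesian nonparametric bandits. *Ann. Statist.* **13** 1523–1534.

ESARY, J. D., PROSCHAN, F. and WALKUP, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38** 1466–1474.

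FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

NEWEY, W. K. and POWELL, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55** 819–847.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

YU, Y. (2011). Prior ordering and monotonicity in Dirichlet bandits. arXiv:1101.4903.
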